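\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\def\R{\mathbb R}\def\dbC{\mathbb C}\def\dbD{\mathbb D}\def\E{\mathbb E}
\def\Q{\mathbb Q}\def\sF{\mathscr F}\def\cU{\mathcal U}\def\cM{\mathcal M}
\def\cJ{\mathcal J}\def\cW{\mathcal W}
\def\g{\gamma}\def\e{\varepsilon}\def\f{\varphi}\def\bx{\mathbf x}
\DeclareMathOperator*{\esssup}{esssup}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\begin{document}

\title{\bf HJB equation for delayed stochastic recursive control with non-Lipschitz generator: existence and a sharp uniqueness threshold for Fr\'echet test functions}
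\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We consider a delayed stochastic recursive control problem with a Lipschitz state equation, a compact control set and a uniformly continuous terminal reward. The generator is continuous, monotone in $y$ with arbitrary growth, and uniformly continuous in the past segment and in $z$. We prove that the value function is a viscosity solution of the Hamilton--Jacobi--Bellman equation, with Fr\'echet smooth test functions on the Banach space of continuous paths. This settles the $z$-dependent case left open by Wen, Wu and Zhang. We then prove comparison for this notion, among functions which have linear growth and modulus of continuity $|\log r|^{-\beta}$, $\beta>2$, with respect to an $L^\ell$ norm of the path, $\ell<\infty$. Suppose moreover that the state equation is Lipschitz in such a norm, as it is for discrete and distributed delays, and that the generator and the terminal reward are H\"older continuous of order greater than $2/3$ in this norm and in $z$. Then the value function is the unique solution with some exponent $\beta>2$, while for $\beta=2$ there are infinitely many solutions. The main tool is a smooth variational principle on the path space, although this space has no differentiable bump function.

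\medskip
\noindent{\bf Key words:} delayed stochastic recursive control, non-Lipschitz generator, Hamilton--Jacobi--Bellman equation, comparison principle, smooth variational principle.

\medskip
\noindent{\bf AMS subject classifications.} 93E20, 49L25, 60H10, 46G05.

\section{Introduction}

The stochastic differential utility of Duffie--Epstein \cite{DE} solves a backward stochastic differential equation (BSDE, for short). Peng \cite{Peng} showed that its optimization leads to a Hamilton--Jacobi--Bellman (HJB, for short) equation. Generators such as that of Epstein--Zin are not Lipschitz, and for systems without delay this case has been studied in some depth. Pu--Zhang \cite{PZ} treated generators which are monotone with polynomial growth in $y$ and independent of $z$. Zhuo--Dong--Pu \cite{ZDP} allowed uniformly continuous dependence on $z$ and proved uniqueness, and Wu--Zhang \cite{WZ} recently added jumps.

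With delay, the HJB equation lives on a Banach space of continuous paths. Fuhrman--Masiero--Tessitore \cite{FMT} studied its mild solutions, and Chen--Wu \cite{CW} its viscosity solutions for Lipschitz generators. Wen--Wu--Zhang \cite{WWZ} considered generators which are monotone with polynomial growth in $y$. Their Theorem 3.14 states that the value function is a viscosity solution if the generator does not depend on $z$. Their test functions have bounded Lipschitz derivatives on the path space and touch the solution globally. They leave the dependence on $z$ as an open problem, and they do not address uniqueness.

The established uniqueness theorems use other notions of solution. De Feo--Federico--\'Swi\k{e}ch \cite{FFS} work in a Hilbert space, with regular distributed delays. Ren--Touzi--Zhang \cite{RTZ} compare solutions which are uniformly continuous in an $L^p$ norm, with tangency understood under a nonlinear expectation. Zhou \cite{Zhou}, Cosso--Gozzi--Rosestolato--Russo \cite{CGRR} and Tang--Zhou \cite{TZ} use Dupire derivatives. They test with a gauge built from the supremum norm, which is not Fr\'echet differentiable. Uniqueness with Fr\'echet test functions is asserted in Chang--Pang--Pemy \cite{CPP}, but we shall see that no such statement can hold among all Lipschitz functions.

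We now describe the problem. The state and the utility are given by
\begin{align}
dX(s)&=b(s,X_s,v(s))ds+\sigma(s,X_s,v(s))dW(s),\quad s\in[t,T],\qquad X=\g\ \text{ on }[-\delta,t],\label{sde}\\
Y(s)&=\Phi(X_T)+\int_s^Tg(r,X_r,Y(r),Z(r),v(r))dr-\int_s^TZ(r)dW(r),\label{bsde}
\end{align}
where $X_s$ is the segment of $X$ on $[s-\delta,s]$. The reward and the value function are
\begin{equation}\label{value}
J(t,\g;v)=Y(t),\qquad u(t,\g)=\esssup_{v\in\cU}J(t,\g;v).
\end{equation}
We keep Fr\'echet test functions and global extrema. Let $\cM_\beta$ be the class of continuous functions which have linear growth and, on bounded sets, modulus $|\log r|^{-\beta}$, all measured in some $L^\ell$ norm of the path with $\ell<\infty$ (Definition \ref{class}). Under the assumptions listed in Section \ref{pre}, we prove the following.
\begin{itemize}
\item[(i)] Let $b,\sigma$ be Lipschitz in the supremum norm and $\Phi$ uniformly continuous. Let $g$ be continuous, monotone in $y$, and uniformly continuous in the segment and in $z$. Then $u$ is a viscosity solution (Theorem \ref{exist}). This answers the question of \cite{WWZ}, and it also removes the polynomial growth in $y$ and the Lipschitz conditions on $g$ and $\Phi$.
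\item[(ii)] Under the same assumptions and for $\beta>2$, every subsolution in $\cM_\beta$ lies below $u$ and every supersolution in $\cM_\beta$ lies above $u$ (Theorem \ref{comp}). The diffusion may be controlled and degenerate.
\item[(iii)] Suppose in addition that, in an $L^\ell$ norm of the segment, $b,\sigma$ are Lipschitz and $\Phi,g$ are H\"older of order $\alpha>2/3$, and that $g$ is H\"older of the same order in $z$. Then $u$ is the unique solution in $\bigcup_{\beta>2}\cM_\beta$, whereas $\cM_2$ contains infinitely many solutions (Theorem \ref{sharp}).
\end{itemize}
To our knowledge, (ii) and (iii) are new even for Lipschitz generators.

The difficulty in (ii) is to produce any touching point at all. The path space has no Fr\'echet differentiable bump function (see \cite{DGZ}), so the variational principle of Borwein--Preiss \cite{BP} yields no admissible perturbation. We run their iteration with a different norm $L^{q_k}$ at each step, where $q_k=2^{k^2}$. After each step we truncate the new point, so that the sequence converges uniformly. The truncation costs about $q_k^{-\beta}$, while the third derivative of the next norm has size $q_{k+1}^2$. This is the origin of the exponent $2$.

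Two ingredients are borrowed. The smoothing of a maximum norm with logarithmic losses is classical; see Bentkus \cite{Ben}. Our variational principle turns the Fr\'echet inequalities into inequalities for finite-dimensional jets, and from that point on the comparison proof adapts the method of Zhou \cite{Zhou}.

Section \ref{pre} fixes the setting. Section \ref{main} contains the theorems and states the lemmas on which they rest. Section \ref{app} treats an Epstein--Zin investor facing delay and ambiguity. The lemmas are proved in Section \ref{aux}.

\section{Preliminaries}\label{pre}

Fix $T,\delta>0$. Let $W$ be the canonical process on the $d$-dimensional Wiener space, $(\sF_t)$ its augmented filtration, and $\E_t=\E[\,\cdot\,|\sF_t]$. The set $\cU$ consists of the progressively measurable processes with values in a compact metric space $U$. We write $S^q$ for the continuous adapted processes with $\E\sup|Y|^q<\infty$, and $M^q$ for the progressive processes with $\E(\int|Z|^2ds)^{q/2}<\infty$.

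The spaces $\dbC=C([-\delta,T];\R^n)$ and $\dbD=C([-\delta,0];\R^n)$ carry the supremum norm $\|\cdot\|$. For $\g\in\dbC$, the segment $\g_t\in\dbD$ is $\g_t(\tau)=\g(t+\tau)$. Put
$$\Lambda=\{\theta=(t,\g)\in[0,T]\times\dbC:\ \g=\g(\cdot\wedge t)\}.$$
This is a closed subset of $\R\times\dbC$, which we norm by $|\theta|=|t|\vee\|\g\|$. On $\Lambda$ the present state is $\g(t)=\g(T)$. For points of $\Lambda$ we write $(s,\eta)\succeq(t,\g)$ if $s\ge t$ and $\eta=\g$ on $[-\delta,t]$.

Our standing assumptions are as follows.
\begin{itemize}
\item[(H1)] $(b,\sigma):[0,T]\times\dbD\times U\to\R^n\times\R^{n\times d}$ is continuous, and Lipschitz in $\bx\in\dbD$ uniformly in $(t,v)$.
\item[(H2)] $\Phi:\dbD\to\R$ and $g:[0,T]\times\dbD\times\R\times\R^d\times U\to\R$ are continuous, and uniformly continuous in $(\bx,z)$ in the following sense. For every $\e>0$ there is $L_\e$ such that
$$|\Phi(\bx)-\Phi(\bx')|+|g(t,\bx,y,z,v)-g(t,\bx',y,z',v)|\le\e+L_\e(\|\bx-\bx'\|+|z-z'|).$$
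\item[(H3)] For some $\mu\in\R$, the map $y\mapsto g(t,\bx,y,z,v)-\mu y$ is always nonincreasing.
\end{itemize}
They are implied by (A1)--(A5) of \cite{WWZ}. The next assumption is needed only for result (iii).
\begin{itemize}
\item[(H4)] There are a probability measure $\nu$ on $[-\delta,0]$, $\ell\in[2,\infty)$, $\alpha\in(2/3,1)$ and $L\ge1$ such that $b,\sigma$ are $L$-Lipschitz in $\bx$ for $\|\cdot\|_{L^\ell(\nu)}$, and
$$|\Phi(\bx)-\Phi(\bx')|+|g(t,\bx,y,z,v)-g(t,\bx',y,z',v)|\le L(r+r^\alpha),\qquad r=\|\bx-\bx'\|_{L^\ell(\nu)}+|z-z'|.$$
\end{itemize}
The measure $\nu$ may have atoms, so discrete delays are allowed in all the data.

We also use random initial paths $\Gamma$. These are always $\sF_t$-measurable, stopped at $t$, and have all moments finite. Under (H1), equation \eqref{sde} has a unique solution $X^{t,\Gamma;v}$, and for $q\ge2$ the usual estimates hold uniformly in $v$ (see \cite{Moh} or \cite[Lemma 2.7]{Zhou}):
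\begin{equation}\label{X}
\begin{aligned}
\E_t\|X^{t,\Gamma;v}(\cdot\wedge s)-\Gamma\|^q&\le C(1+\|\Gamma\|^q)(s-t)^{q/2},\\
\E_t\|X^{t,\Gamma;v}-X^{t,\Gamma';v}\|^2&\le C\|\Gamma-\Gamma'\|^2.
\end{aligned}
\end{equation}

We use the following result of Ma--Fan--Song \cite{MFS}; see also \cite[Lemma 2.7]{WZ}. Let $q\ge2$. Let a scalar generator $f$ be continuous and monotone in $y$ and uniformly continuous in $z$, with $\sup_{|y|\le R}|f(\cdot,y,0)|\in L^q(dt\times d\mathbb P)$ for all $R$. Then for every terminal value in $L^q$ the BSDE has a unique solution in $S^q\times M^q$.

Consequently \eqref{bsde} can be solved on $[t,s]$ with any terminal value $\xi\in L^2(\sF_s)$. We denote its value at time $t$ by $G^{t,\Gamma;v}_{t,s}[\xi]$. This is Peng's backward semigroup.

\begin{prop}\label{stab}
Assume {\rm(H1)--(H3)}, and let $X=X^{t,\Gamma;v}$. The map $G=G^{t,\Gamma;v}_{t,s}$ is nondecreasing. Let $(\bar Y,\bar Z)\in S^2\times M^2$ satisfy $d\bar Y=-\bar g\,dr+\bar Z\,dW$ on $[t,s]$. For each pair $(\e,L_\e)$ as in {\rm(H2)} there is a probability $\Q$, whose Girsanov kernel is bounded by $L_\e$, such that
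\begin{equation}\label{est}
|G[\xi]-\bar Y(t)|\le e^{|\mu|T}\,\E^\Q_t\Big[|\xi-\bar Y(s)|+\int_t^s\big(\e+|g(r,X_r,\bar Y,\bar Z,v)-\bar g|\big)dr\Big].
\end{equation}
Moreover, $\E^\Q_t|\zeta|\le C_\e(\E_t|\zeta|^2)^{1/2}$ for every random variable $\zeta$.
\end{prop}

\begin{proof}
Let $(Y,Z)$ be the solution with terminal value $\xi$, and $(\hat Y,\hat Z)=(Y-\bar Y,Z-\bar Z)$. By (H2) and (H3),
$$\sgn(\hat Y)\big(g(r,X_r,Y,Z,v)-g(r,X_r,\bar Y,\bar Z,v)\big)\le\mu|\hat Y|+\e+\sgn(\hat Y)\hat Z\cdot k,$$
where $k=L_\e\sgn(\hat Y)\hat Z/|\hat Z|$, and $k=0$ if $\hat Z=0$. Let $\Q$ have kernel $k$. The last assertion is the Cauchy--Schwarz inequality. It shows that $\int e^{\mu r}\sgn(\hat Y)\hat Z(dW-k\,dr)$ is a $\Q$-martingale. Tanaka's formula for $e^{\mu r}|\hat Y(r)|$ now gives \eqref{est}. The same computation for $\hat Y^+$, with two solutions of the BSDE and $\e\to0$, gives monotonicity.
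\end{proof}

The test class $C^{1,2}_{\rm Lip}$ consists of the continuous $\phi:[0,T]\times\dbC\to\R$ whose derivative $\partial_t\phi$ and Fr\'echet derivatives $\nabla\phi,\nabla^2\phi$ in $\g$ are bounded and Lipschitz.

By Grothendieck's theorem \cite[Theorem 2.1]{Pis}, a bounded bilinear form on a space $C(K)$ is bounded for the $L^2$ norm of some finite measure on $K$. Together with the Riesz theorem, this gives for each $\phi$ and $\theta=(t,\g)$ a finite measure $\varsigma$ on $[-\delta,T]$ such that
\begin{equation}\label{groth}
|\nabla\phi(\theta)[\eta]|\le\|\eta\|_{L^1(\varsigma)},\qquad|\nabla^2\phi(\theta)[\eta,\eta']|\le\|\eta\|_{L^2(\varsigma)}\|\eta'\|_{L^2(\varsigma)}.
\end{equation}
Both forms therefore extend to bounded Borel functions, independently of the choice of $\varsigma$. For $t<T$ we define a vector $\nabla_0\phi$ and a symmetric matrix $\nabla_0^2\phi$ by
$$\nabla_0\phi(\theta)\cdot x=\nabla\phi(\theta)[x1_{(t,T]}],\qquad\nabla_0^2\phi(\theta)x\cdot x=\nabla^2\phi(\theta)[x1_{(t,T]},x1_{(t,T]}],\qquad x\in\R^n.$$
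These are the derivatives with respect to the present state; compare \cite{Moh,FMT}. For $\phi=\f(t,\g(T))$ they equal $D_x\f$ and $D^2_x\f$.

\section{Main results}\label{main}

The theorems are proved in this section. The proofs of all its lemmas are postponed to Section \ref{aux}.

\subsection{Dynamic programming principle}

The principle is obtained in \cite{WWZ} under stronger conditions on $g$ and $\Phi$. The usual argument extends to our setting.

\begin{lem}\label{basic}
Assume {\rm(H1)--(H3)}. Then $u$ is deterministic, and for every $\e>0$,
\begin{equation}\label{ubd}
|u(t,\g)|\le C(1+\|\g\|),\qquad|u(t,\g)-u(t,\eta)|\le C\e+C_\e\|\g-\eta\|.
\end{equation}
For a random initial path $\Gamma$ we have $J(t,\Gamma;v)\le u(t,\Gamma)$ a.s.\ for all $v\in\cU$. For every $\e>0$, some $v\in\cU$ satisfies $J(t,\Gamma;v)\ge u(t,\Gamma)-\e$ a.s.
\end{lem}

\begin{thm}[Dynamic programming principle]\label{dpp}
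Assume {\rm(H1)--(H3)}. Then $u$ is continuous on $\Lambda$, and for $(t,\g)\in\Lambda$ and $s\in[t,T]$,
\begin{equation}\label{DPP}
u(t,\g)=\esssup_{v\in\cU}G^{t,\g;v}_{t,s}[\xi^v]=\sup_{v\in\cU}\E\,G^{t,\g;v}_{t,s}[\xi^v],\qquad\xi^v=u\big(s,X^{t,\g;v}(\cdot\wedge s)\big).
\end{equation}
\end{thm}

\begin{proof}
Write $G=G^{t,\g;v}_{t,s}$ and $\Gamma=X^{t,\g;v}(\cdot\wedge s)$. Uniqueness and monotonicity give $J(t,\g;v)=G[J(s,\Gamma;v)]\le G[\xi^v]$. Now replace $v$ after time $s$ by an $\e$-optimal control for $\Gamma$. Proposition \ref{stab} gives
$$u(t,\g)\ge G[\xi^v-\e]\ge G[\xi^v]-e^{|\mu|T}\e.$$
Hence $J(t,\g;v)\le G[\xi^v]\le u(t,\g)$. Choosing $v$ to be $\e$-optimal for $(t,\g)$ proves \eqref{DPP}.

Next apply \eqref{est} with the constant process $\bar Y=u(s,\g)$. By \eqref{X}, \eqref{ubd} and \eqref{DPP}, we get $u(s,\g)-u(t,\g)\to0$ as $s-t\downarrow0$, uniformly for $(t,\g)$ in bounded subsets of $\Lambda$. Together with \eqref{ubd}, this proves continuity.
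\end{proof}

\subsection{Hamilton--Jacobi--Bellman equation}

The HJB equation is
\begin{equation}\label{HJB}
\begin{cases}
\partial_tw(\theta)+H\big(\theta,w(\theta),\nabla_0w(\theta),\nabla_0^2w(\theta)\big)=0,&\theta=(t,\g)\in\Lambda,\ t<T,\\
w(T,\g)=\Phi(\g_T).
\end{cases}
\end{equation}
With $b$ and $\sigma$ evaluated at $(t,\g_t,v)$, the Hamiltonian is
$$H(\theta,y,p,A)=\sup_{v\in U}\Big\{b\cdot p+\tfrac12\Tr(\sigma\sigma^*A)+g(t,\g_t,y,\sigma^*p,v)\Big\}.$$
Under (H1)--(H2) it is continuous, and bounded on bounded sets.

\begin{defn}\label{visc}
A continuous $w:\Lambda\to\R$ is a \emph{viscosity subsolution} of \eqref{HJB} if $w(T,\g)\le\Phi(\g_T)$ and
$$\partial_t\phi(\theta)+H\big(\theta,w(\theta),\nabla_0\phi(\theta),\nabla_0^2\phi(\theta)\big)\ge0$$
whenever $\phi\in C^{1,2}_{\rm Lip}$ and $w-\phi$ attains its global maximum over $\Lambda$ at $\theta=(t,\g)$ with $t<T$. \emph{Supersolutions} are defined with minima and the reverse inequalities. A \emph{viscosity solution} is both.
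\end{defn}

This is our reading of \cite[Definition 3.6]{WWZ}. A convention has to be supplied, because there the gradient is a measure while the Hamiltonian takes a vector. We use paths in absolute time, and allow test functions to see the whole path. Remark \ref{segment} covers the other natural reading.

\begin{defn}\label{class}
For $\beta>0$ let $\omega_\beta(r)=(\log(e+1/r))^{-\beta}$, with $\omega_\beta(0)=0$. A continuous $w:\Lambda\to\R$ belongs to $\cM_\beta$ if there are a probability measure $\lambda$ on $[-\delta,T]$, an exponent $\ell\in[1,\infty)$ and constants $C,C_R$ such that
$$|w(t,\g)|\le C(1+\|\g\|_{L^\ell(\lambda)}),\qquad|w(t,\g)-w(t,\eta)|\le C_R\,\omega_\beta\big(\|\g-\eta\|_{L^\ell(\lambda)}\big)$$
for all $R>0$ and all $(t,\g),(t,\eta)\in\Lambda$ with $\|\g\|_{L^\ell(\lambda)},\|\eta\|_{L^\ell(\lambda)}\le R$.
\end{defn}

The pair $(\lambda,\ell)$ may depend on $w$. The conditions persist if $\ell$ is increased or $\lambda$ is averaged with another probability measure. So the classes $\cM_\beta$ are vector spaces, and they decrease as $\beta$ increases.

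We shall pass through an auxiliary notion. Let $\hat\theta=(\hat t,\hat\g)\in\Lambda$ with $\hat t<T$. The set $\cJ^+w(\hat\theta)$ consists of the triples $(a,p,A)\in\R\times\R^n\times\mathbb S^n$ such that, with $\Delta=\g(T)-\hat\g(T)$,
\begin{equation}\label{jet}
w(\theta)\le w(\hat\theta)+a(t-\hat t)+p\cdot\Delta+\tfrac12A\Delta\cdot\Delta+o(t-\hat t+|\Delta|^2)+O(\|\g-\hat\g\|^4)
\end{equation}
as $\theta=(t,\g)\to\hat\theta$ with $\theta\succeq\hat\theta$. Put $\cJ^-w=-\cJ^+(-w)$. A continuous $w$ is a \emph{jet subsolution} if $w(T,\g)\le\Phi(\g_T)$ and $a+H(\hat\theta,w(\hat\theta),p,A)\ge0$ for all such $\hat\theta$ and all $(a,p,A)\in\cJ^+w(\hat\theta)$. \emph{Jet supersolutions} are defined symmetrically.

Existence rests on the following expansion. It is a version, uniform in the control, of the representation of generators due to Briand--Coquet--Hu--M\'emin--Peng \cite{BCHMP}. Such representations were applied to HJB equations without delay by Xiao--Fan--Tian \cite{XFT}.

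\begin{lem}\label{short}
Assume {\rm(H1)--(H3)}. Fix $(t,\g)\in\Lambda$ with $t<T$, $y\in\R$ and $p\in\R^n$, and put $\zeta^v(r)=\sigma^*(t,\g_t,v(r))p$. Let $\xi=\xi^{v,h}$ be $\sF_{t+h}$-measurable. Suppose that, uniformly in $v$ as $h\downarrow0$,
\begin{equation}\label{xi}
\|\xi-y\|_{L^6}=O(\sqrt h),\qquad\Big\|\xi-y-\int_t^{t+h}\zeta^vdW\Big\|_{L^2}=o(\sqrt h).
\end{equation}
Then, uniformly in $v$,
$$\E\,G^{t,\g;v}_{t,t+h}[\xi]=\E\xi+\E\int_t^{t+h}g(t,\g_t,y,\zeta^v(r),v(r))dr+o(h).$$
\end{lem}

\begin{thm}[Existence]\label{exist}
Assume {\rm(H1)--(H3)}. Then $u$ is a viscosity solution of \eqref{HJB}. It is also a jet subsolution and a jet supersolution.
\end{thm}

\begin{proof}
The terminal condition is clear. Fix $\theta=(t,\g)\in\Lambda$ with $t<T$. Put $y=u(\theta)$ and $D=X^{t,\g;v}(\cdot\wedge(t+h))-\g$. Let $b^v(r),\sigma^v(r)$ be the coefficients at $(t,\g_t,v(r))$. All estimates below are uniform in $v$. By (H1) and \eqref{X}, $\E\|D\|^q=O(h^{q/2})$ and $\|\E D\|=O(h)$, and
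\begin{equation}\label{D}
\E D(T)=\E\int_t^{t+h}b^vdr+o(h),\qquad\Big\|D(T)-\int_t^{t+h}\sigma^vdW\Big\|_{L^2}=o(\sqrt h).
\end{equation}

{\bf Step 1.} Let $u-\phi$ have a global extremum at $\theta$, where $\phi\in C^{1,2}_{\rm Lip}$ and $\phi(\theta)=y$. Put $(a,p,A)=(\partial_t\phi,\nabla_0\phi,\nabla_0^2\phi)(\theta)$. Taylor's formula gives
$$\xi:=\phi(t+h,\g+D)=y+ah+\nabla\phi(\theta)[D]+\tfrac12\nabla^2\phi(\theta)[D,D]+O(h^2+h\|D\|+\|D\|^3).$$
The function $D-D(T)1_{(t,T]}$ vanishes outside $(t,t+h)$, and $\varsigma((t,t+h))\to0$. So \eqref{groth} gives, with deterministic bounds on the $o(1)$ terms,
\begin{gather*}
\nabla\phi(\theta)[D]=p\cdot D(T)+o(1)\|D\|,\qquad\nabla\phi(\theta)[\E D]=p\cdot\E D(T)+o(h),\\
\nabla^2\phi(\theta)[D,D]=AD(T)\cdot D(T)+o(1)\|D\|^2.
\end{gather*}
By \eqref{D}, condition \eqref{xi} holds and
\begin{equation}\label{mean}
\E\xi=y+ah+\E\int_t^{t+h}\big(b^v\cdot p+\tfrac12\Tr(\sigma^v(\sigma^v)^*A)\big)dr+o(h).
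\end{equation}
Lemma \ref{short} now yields
$$\sup_{v\in\cU}\E\,G^{t,\g;v}_{t,t+h}[\xi]=y+h\big(a+H(\theta,y,p,A)\big)+o(h).$$
By \eqref{DPP} and monotonicity, the left side is at least $y$ at a maximum and at most $y$ at a minimum. This proves both viscosity inequalities.

{\bf Step 2.} Let $(a_0,p,A_0)\in\cJ^+u(\theta)$ and $\rho>0$. Put $a=a_0+\rho$ and $A=A_0+\rho I$. By \eqref{jet} and the linear growth of $u$, there is $K$ such that for all small $h$,
$$u(t+h,\g+D)\le\xi:=y+ah+p\cdot D(T)+\tfrac12AD(T)\cdot D(T)+K\|D\|^4.$$
This $\xi$ also satisfies \eqref{xi} and \eqref{mean}. Hence $a+H(\theta,y,p,A)\ge0$, and we let $\rho\to0$. The argument for $\cJ^-u$ is the same with the signs reversed.
\end{proof}

\begin{rmk}\label{segment}
One may instead test with functions $\phi(t,\g_t)$, where $\phi$ has the same regularity on $[0,T]\times\dbD$. Then $\nabla_0$ is taken along $1_{\{0\}}$, and one adds to $\partial_t\phi$ the shift term $\lim_{h\downarrow0}h^{-1}(\phi(t,\g_{t+h})-\phi(t,\g_t))$, which is assumed to exist. The value function is a viscosity solution in this sense too. In Step 1, expand at $(t+h,\g_{t+h})$. The derivatives there converge in norm to those at $(t,\g_t)$, and $D_{t+h}-D(T)1_{\{0\}}$ vanishes outside $(-h,0)$, so the rest is unchanged. The examples of nonuniqueness below also apply to this reading, since they work at a fixed time. Our comparison theorem concerns Definition \ref{visc}.
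\end{rmk}

We turn to uniqueness. From now on $q_k=2^{k^2}$.

\begin{lem}[Smooth variational principle]\label{vp}
Let $\beta>2$, $C_0\ge1$ and $\kappa,\rho>0$. The following holds for every $k_0$ larger than a number depending only on $\beta,C_0,\kappa,\rho$. Let $\lambda$ be a probability measure on $[-\delta,T]$, and let $f:\Lambda\to\R$ be continuous and bounded above. Suppose that for every $k>k_0$,
\begin{equation}\label{cost}
f(t,\eta)\ge f(t,\g)-C_0q_k^{-\beta}
\end{equation}
whenever $(t,\g),(t,\eta)\in\Lambda$ satisfy
\begin{equation}\label{near}
f(t,\g)\ge\sup f-\kappa,\qquad\|\g-\eta\|_{L^{q'}(\lambda)}\le2^{-q_k/q'}\quad\text{for all }q'\in[1,q_k].
\end{equation}
Let $f(\theta^\circ)\ge\sup f-C_0q_{k_0}^{-\beta}$. Then there are $\psi\in C^3(\R\times\dbC)$ and $\theta^*\in\Lambda$ such that $f-\psi$ attains its global maximum over $\Lambda$ at $\theta^*$, and
$$|\theta^*-\theta^\circ|\le\rho,\qquad0\le\psi\le8C_0q_{k_0}^{-\beta},\qquad\sup\|D^j\psi\|\le\rho\quad(j=1,2,3).$$
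\end{lem}

This principle supplies the touching points needed in the next lemma.

\begin{lem}\label{upgrade}
Assume {\rm(H1)--(H2)} and let $\beta>2$. Every viscosity subsolution (supersolution) in $\cM_\beta$ is a jet subsolution (supersolution).
\end{lem}

\begin{lem}\label{jetcomp}
Assume {\rm(H1)--(H3)}. Let $w_1$ be a jet subsolution and $w_2$ a jet supersolution, with $|w_i(t,\g)|\le C(1+\|\g\|)$. Then $w_1\le w_2$.
\end{lem}

\begin{thm}[Comparison]\label{comp}
Assume {\rm(H1)--(H3)} and let $\beta>2$. If $w_1\in\cM_\beta$ is a viscosity subsolution and $w_2\in\cM_\beta$ is a viscosity supersolution of \eqref{HJB}, then
$$w_1\le u\le w_2\quad\text{on }\Lambda.$$
Each inequality needs only the hypothesis on the function that it involves.
\end{thm}

\begin{proof}
By Lemma \ref{upgrade} and Theorem \ref{exist}, Lemma \ref{jetcomp} applies to the pairs $(w_1,u)$ and $(u,w_2)$.
\end{proof}

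It remains to place $u$ in one of these classes, and to show that the exponent cannot be lowered.

\begin{lem}\label{reg}
Assume {\rm(H1)--(H4)}, and put $\beta_0=\alpha/(1-\alpha)>2$. Then $u\in\cM_{\beta_0}$.
\end{lem}

\begin{lem}\label{untouch}
There is a bounded Lipschitz function $\cW:\dbD\to\R$ which satisfies
$$|\cW(\bx)-\cW(\bx')|\le C\omega_2\big(\|\bx-\bx'\|_{L^1(-\delta,0)}\big)$$
and has the following property. Fix $t\in[0,T]$, $c>0$ and $\phi\in C^{1,2}_{\rm Lip}$. Let $w_0$ be a function of the paths stopped at $t$ which is Lipschitz for $\|\cdot\|_{L^\ell(\lambda)}$, for some finite measure $\lambda$ and some $\ell<\infty$. Then $w_0(\g)+c\,\cW(\g_t)-\phi(t,\g)$ has no local maximum and no local minimum on these paths.
\end{lem}

\begin{thm}[The threshold for uniqueness]\label{sharp}
Assume {\rm(H1)--(H3)}.
\begin{itemize}
\item[\rm(a)] If {\rm(H4)} holds, then $u$ is the unique viscosity solution of \eqref{HJB} in $\bigcup_{\beta>2}\cM_\beta$, and \eqref{HJB} has infinitely many viscosity solutions in $\cM_2$.
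\item[\rm(b)] If $\Phi$ is Lipschitz, then \eqref{HJB} has infinitely many viscosity solutions which are Lipschitz in $\g$ for the supremum norm, uniformly in $t$.
\end{itemize}
The additional solutions can be chosen to depend on $(t,\g_t)$ only.
\end{thm}

\begin{proof}
Uniqueness in (a) follows from Theorems \ref{exist} and \ref{comp} and Lemma \ref{reg}.

Suppose that $w_0$ is continuous on $\Lambda$, that $w_0(T,\g)=\Phi(\g_T)$, and that $w_0(t,\cdot)$ is Lipschitz in some $L^\ell(\lambda)$, $\ell<\infty$, for each $t<T$. By Lemma \ref{untouch}, no test function touches
$$w_c(t,\g)=w_0(t,\g)+c(T-t)\cW(\g_t),\qquad c>0,$$
at any time $t<T$. So every $w_c$ is a viscosity solution. They are distinct, since the same lemma shows that $\cW$ is not constant. We only have to choose $w_0$.

In case (a), Young's inequality gives
\begin{equation}\label{young}
L(r+r^\alpha)\le CK^{-\beta_0}+Kr,\qquad r\ge0,\quad K\ge2L.
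\end{equation}
Let $\Phi_K(\bx)=\inf_{\bx'\in\dbD}\{\Phi(\bx+\bx')+K\|\bx'\|_{L^\ell(\nu)}\}$. In $L^\ell(\nu)$ this function is $K$-Lipschitz and has modulus $L(r+r^\alpha)$. Also $0\le\Phi-\Phi_K\le CK^{-\beta_0}$, and $\Phi_K$ is concave, hence continuous, in $K>2L$. Take $w_0(t,\g)=\Phi_{2L+1/(T-t)}(\g_T)$, with $\Phi_\infty=\Phi$. Then $w_c\in\cM_2$.

In case (b), take $w_0(t,\g)=\Phi(\tilde\g_T)$, where $\tilde\g(s)=\int_0^1\g((s+(T-t)\tau)\wedge T)d\tau$. For $t<T$ this is Lipschitz in $L^1(ds+\delta_T)$, where $\delta_T$ is the Dirac mass at $T$.

In both cases $w_0$ depends only on $t$ and $\g_T$, and on $\Lambda$ the segment $\g_T$ is determined by $(t,\g_t)$.
\end{proof}

\section{Applications}\label{app}

We take the delayed Ramsey model of \cite[Section 4]{WWZ}, and make the investor averse to ambiguity in the sense of Chen--Epstein \cite{CE}. Let $n=d=1$. The labor $\pi\in[a_1,a_2]$ and the consumption $c\in[0,\bar c]$ control the capital
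$$dX(s)=[\pi(s)f(X_s)-c(s)]ds+\sigma(X_s)dW(s).$$
Let $f$, $\sigma$ and $\Phi\le0$ be Lipschitz functions of finitely many values $\bx(-\delta_i)$, $0\le\delta_i\le\delta$, and of finitely many integrals of $\bx$ against finite measures.

Fix a time preference $\vartheta>0$, a risk aversion $r>1$, an elasticity of substitution $\psi>1$ and an ambiguity level $\kappa\ge0$. The generator is
$$g(y,z,c)=\frac{\vartheta}{1-1/\psi}\Big[c^{1-1/\psi}\big(((1-r)y)^+\big)^{1+\frac{1-1/\psi}{r-1}}-(1-r)y\Big]-\kappa|z|.$$
Since $g(0,0,c)=0$, monotonicity gives $Y\le0$. So the positive part is inactive, and the first term is the Epstein--Zin aggregator.

Assumptions (H1)--(H4) hold with $\mu=\vartheta(r-1)/(1-1/\psi)$ and every $\alpha\in(2/3,1)$. Hence, for every $\beta>2$, the value function is the unique viscosity solution in $\cM_\beta$ of
$$\partial_tu+\tfrac12\sigma(\g_t)^2\nabla_0^2u+\sup_{\pi,c}\big\{[\pi f(\g_t)-c]\nabla_0u+g(u,\sigma(\g_t)\nabla_0u,c)\big\}=0,\qquad u(T,\g)=\Phi(\g_T).$$
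The theorem of \cite{WWZ} concerns existence for $\kappa=0$.

\section{Proof of the auxiliary results}\label{aux}

Throughout, $\chi:\R\to[0,1]$ is a fixed smooth nondecreasing function, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$.

\subsection{The value function}

\begin{proof}[Proof of Lemma \ref{basic}]
Apply \eqref{est} first with $\bar Y=0$, and then with $\bar Y$ the utility for another initial path $\Gamma'$. With (H2) and \eqref{X}, this gives
\begin{equation}\label{Jbd}
|J(t,\Gamma;v)|\le C(1+\|\Gamma\|),\qquad|J(t,\Gamma;v)-J(t,\Gamma';v)|\le C\e+C_\e\|\Gamma-\Gamma'\|.
\end{equation}

To see that $u$ is deterministic we follow Buckdahn--Li \cite{BL}. Let $\tau$ be a Cameron--Martin shift of the Wiener space whose derivative vanishes after $t$. By uniqueness, $J(t,\g;v)\circ\tau=J(t,\g;v\circ\tau)$. Here the shifted solution is square integrable because the original one has all moments. The map $v\mapsto v\circ\tau$ is a bijection of $\cU$, so $u(t,\g)\circ\tau=u(t,\g)$. Being $\sF_t$-measurable, $u(t,\g)$ is then invariant under all Cameron--Martin shifts, and is therefore constant. Now \eqref{ubd} follows from \eqref{Jbd}.

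By uniqueness, $J$ commutes with pasting initial paths, and controls on $[t,T]$, along countable $\sF_t$-measurable partitions. The essential supremum in \eqref{value} is a supremum over some sequence $(v_i)$. Pasting according to the first $i$ with $J(t,\g;v_i)\ge u(t,\g)-\e$ gives an $\e$-optimal control. The last two assertions thus hold for deterministic $\Gamma$, and then for countably valued $\Gamma$. Since $\dbC$ is separable, every $\Gamma$ is a uniform limit of countably valued ones. We conclude by \eqref{ubd} and \eqref{Jbd}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{short}]
Let $\bar\xi$ be the projection of $\xi$ on $[y-1,y+1]$. Then $\E|\xi-\bar\xi|^2\le\E|\xi-y|^6=O(h^3)$. The process $\bar g(r)=g(t,\g_t,y,\zeta^v(r),v(r))$ is bounded. Put
$$\bar Y(r)=\E_r\Big[\bar\xi+\int_r^{t+h}\bar g\,ds\Big],$$
and let $\bar Z$ be its martingale integrand. The process $\bar Y$ is bounded. By \eqref{xi} and the It\^o isometry,
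$$\sup_{t\le r\le t+h}\E|\bar Y(r)-y|^2=O(h),\qquad\E\int_t^{t+h}|\bar Z-\zeta^v|^2dr=o(h).$$
Also $\sup_{t\le r\le t+h}\E\|X_r-\g_t\|^2\to0$. For each $\e'>0$, the error $R(r)=g(r,X_r,\bar Y,\bar Z,v)-\bar g(r)$ satisfies
$$|R(r)|\le\e'+L_{\e'}\big(\|X_r-\g_t\|+|\bar Z-\zeta^v|\big)+|g(r,\g_t,\bar Y,\zeta^v,v)-g(t,\g_t,y,\zeta^v,v)|.$$
In the last term all arguments stay in a fixed compact set, on which $g$ is uniformly continuous. Hence $\E\int_t^{t+h}|R|^2dr=o(h)$, and $\|\int_t^{t+h}|R|dr\|_{L^2}=o(h)$. Proposition \ref{stab} gives
$$\E\big|G^{t,\g;v}_{t,t+h}[\xi]-\bar Y(t)\big|\le C\e h+C_\e\,o(h)$$
for every $\e>0$, uniformly in $v$. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{reg}]
Let $\lambda$ be the normalized sum of Lebesgue measure, $\delta_T$, and the translate of $\nu$ to $[T-\delta,T]$. Fix $(t,\g),(t,\eta)\in\Lambda$ and $v\in\cU$. Put $r=\|\g-\eta\|_{L^\ell(\lambda)}$ and $\hat X=X^{t,\g;v}-X^{t,\eta;v}$.

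By \eqref{young} we may use \eqref{est} with $(\e,L_\e)=(CK^{-\beta_0},K)$ for any $K\ge2L$. This gives
$$|J(t,\g;v)-J(t,\eta;v)|\le CK^{-\beta_0}+CK\,\E^\Q_t\Big[\|\hat X_T\|_{L^\ell(\nu)}+\int_t^T\|\hat X_s\|_{L^\ell(\nu)}ds\Big].$$
Under $\Q$, the drift of $\hat X$ is at most $CK\|\hat X_s\|_{L^\ell(\nu)}$ and its volatility at most $C\|\hat X_s\|_{L^\ell(\nu)}$. It\^o's formula, Young's inequality and Fubini's theorem give
$$\E_t^\Q|\hat X(s)|^\ell\le|\g(T)-\eta(T)|^\ell+CK\int_{-\delta}^s\E_t^\Q|\hat X(\tau)|^\ell d\tau,\qquad s\ge t.$$
By Gronwall's lemma the left side is at most $e^{CK}r^\ell$. Therefore
$$|u(t,\g)-u(t,\eta)|\le CK^{-\beta_0}+e^{C'K}r,\qquad K\ge2L.$$
The choice $K=2L$ gives linear growth in $L^\ell(\lambda)$. For small $r$, the choice $K=\log(1/r)/(2C')$ gives the modulus $\omega_{\beta_0}$.
\end{proof}

\subsection{The variational principle and the passage to jets}

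We need two facts about $L^q$ norms. Let $q\ge4$ be even, and let $N$ be the $L^q$ norm for a measure of total mass at most $2^q$, so that $N\le2\|\cdot\|$. Then $N$ is smooth on $\{N>0\}\subset\dbC$, and
\begin{equation}\label{DN}
\|D^jN\|\le Cq^{j-1}N^{1-j},\qquad j=1,2,3,
\end{equation}
with $C$ independent of $q$ and of the measure. Indeed, $N^q$ is a continuous polynomial, and H\"older's inequality gives $\|D^j(N^q)\|\le Cq^jN^{q-j}$. The $i$-th derivative of $s^{1/q}$ is at most $Cq^{-1}s^{1/q-i}$ in absolute value, so the chain rule gives \eqref{DN}. The bound remains true if a real coordinate is added as one more atom.

Second, let $\Pi_R$ be the projection of $\R^n$ on the closed ball of radius $R$ about the origin. If $\|\eta\|_{L^q}\le R/2$, then
\begin{equation}\label{cheb}
\|\eta-\Pi_R\eta\|_{L^{q'}}\le R\,2^{-q/q'},\qquad1\le q'\le q,
\end{equation}
because $|\eta|^{q'}\le R^{q'-q}|\eta|^q$ on $\{|\eta|>R\}$.

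\begin{proof}[Proof of Lemma \ref{vp}]
For $k>k_0$ put $\e_k=2^{-k}$ and $e_k=4C_0q_{k-1}^{-\beta}$. We take $k_0$ so large that
$$\sum_{k>k_0}e_k\le8C_0q_{k_0}^{-\beta}\le\kappa\wedge1.$$
We construct points $\theta^k=(t_k,\g^k)\in\Lambda$ and functions $0\le\psi_k\le e_k$ such that $f_k=f-\sum_{k_0<j<k}\psi_j$ satisfies
\begin{equation}\label{ind}
f_k(\theta^k)>\sup f_k-e_k.
\end{equation}
We start with $\theta^{k_0+1}=\theta^\circ$. Suppose that $\theta^k$ has been found.

{\bf Step 1. The penalty.} Let $s_k$ be the largest $s$ with $|\g^k(s)-\g^k(T)|\ge3\e_k$, and $s_k=-\delta$ if there is none. Put $\lambda_k=\lambda+\delta_T+\sum_{k_0<j\le k}\delta_{s_j}$, and
$$N_k(t,\g)=\Big(|t|^{q_k}+\int|\g|^{q_k}d\lambda_k\Big)^{1/q_k},\qquad\psi_k(\theta)=e_k\,\chi\big(N_k(\theta-\theta^k)/\e_k\big).$$
Choose $\theta=(t,\g)\in\Lambda$ with
$$f_{k+1}(\theta)\ge f_{k+1}(\theta^k)=f_k(\theta^k),\qquad f_{k+1}(\theta)>\sup f_{k+1}-e_{k+1}/2.$$
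Then $f(\theta)\ge\sup f-\sum_je_j\ge\sup f-\kappa$. By \eqref{ind}, $\psi_k(\theta)\le f_k(\theta)-f_k(\theta^k)<e_k$, so that $N_k(\theta-\theta^k)<\e_k$. In particular $|t-t_k|<\e_k$, and $|\g-\g^k|<\e_k$ at the points $s_k$ and $T$.

{\bf Step 2. The truncation.} Put $t_{k+1}=t$ and $\g^{k+1}=\g^k+\Pi_{4\e_k}(\g-\g^k)$. Then $|\theta^{k+1}-\theta^k|\le4\e_k$.

We must check that $\g^{k+1}$ is stopped at $t$, which is not automatic when $t<t_k$. If $|\g^k(s_k)-\g^k(T)|\ge3\e_k$, then $\g(s_k)\ne\g(T)$ by Step 1, and so $t>s_k$. In every case, therefore, $|\g^k(s)-\g^k(T)|<3\e_k$ for $s\ge t$. It follows that $|\g-\g^k|<4\e_k$ on $[t,T]$. Hence $\g^{k+1}=\g$ there, and $\theta^{k+1}\in\Lambda$.

{\bf Step 3. The cost of the truncation.} By \eqref{cheb},
$$\|\g-\g^{k+1}\|_{L^{q'}(\lambda_k)}\le4\e_k2^{-q_k/q'},\qquad1\le q'\le q_k.$$
So \eqref{near} holds, and passing from $\theta$ to $\theta^{k+1}$ lowers $f$ by at most $C_0q_k^{-\beta}$. It does not increase $\psi_k$. It increases the sum of the earlier penalties by at most
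$$\sum_{k_0<j<k}\|\chi'\|_\infty\frac{e_j}{\e_j}\,4\e_k2^{-q_k/q_j}\le2\|\chi'\|_\infty2^{-q_k/q_{k-1}}\le q_k^{-\beta}.$$
The last inequality holds for large $k_0$, because $q_k/q_{k-1}=2^{2k-1}$. The total loss is at most $2C_0q_k^{-\beta}=e_{k+1}/2$. This proves \eqref{ind} for $k+1$.

{\bf Step 4. The limit.} The points $\theta^k$ converge to some $\theta^*\in\Lambda$ with $|\theta^*-\theta^\circ|\le2^{2-k_0}$. By \eqref{DN}, for $j=1,2,3$,
$$\sum_{k>k_0}\sup\|D^j\psi_k\|\le C\sum_{k>k_0}e_kq_k^2\e_k^{-3}=4CC_0\sum_{k>k_0}2^{-\beta(k-1)^2+2k^2+3k}.$$
Since $\beta>2$, this sum is finite and tends to $0$ as $k_0\to\infty$. So $\psi=\sum_k\psi_k$ has the stated bounds. Finally, $f_k\to f-\psi$ uniformly, and \eqref{ind} gives $(f-\psi)(\theta^*)=\sup(f-\psi)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{upgrade}]
Only the continuity of $H$ will be used, so by a change of sign it suffices to treat a subsolution $w$. In Definition \ref{class} we may assume that $\ell$ is even and $\lambda(\{T\})\ge\frac12$. All $L^q$ norms below refer to $\lambda$.

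Let $(a,p,A)\in\cJ^+w(\hat\theta)$ and $\rho\in(0,1)$. With $\Delta=\g(T)-\hat\g(T)$, put
$$P(\theta)=w(\hat\theta)+(a+2\rho)(t-\hat t)+p\cdot\Delta+\tfrac12(A+\rho I)\Delta\cdot\Delta.$$
There are $K>0$ and $0<r<\frac12\wedge(T-\hat t)$ such that
\begin{equation}\label{up1}
w(\theta)\le P(\theta)-\rho(t-\hat t)+K\|\g-\hat\g\|^4\qquad\text{if }\theta\succeq\hat\theta,\ |\theta-\hat\theta|\le2r.
\end{equation}
Let $q=q_{k_0}\ge\ell$, where $k_0$ will tend to infinity. The constants $C,C_0,C_1,\dots$ do not depend on $k_0$. Define
$$N(\g)=\|\g-\hat\g\|_{L^q},\qquad B(\g)=\int_{[-\delta,\hat t]}|\g-\hat\g|^\ell d\lambda,\qquad O=\{\theta\in\Lambda:\ N\le r,\ t\le\hat t+r\}.$$
Note that $|\Delta|\le2N$.

{\bf Step 1. A smooth upper bound.} We claim that for $\theta\in O$ with $t>\hat t$,
\begin{equation}\label{up2}
w(\theta)\le P(\theta)-\rho(t-\hat t)+16KN^4+C_12^{\ell q}B+C_1q^{-\beta}.
\end{equation}
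Let $\g'=\hat\g+\Pi_{2N}(\g-\hat\g)$. This path is stopped at $t$, and $\g'(T)=\g(T)$. By \eqref{cheb}, $\|\g-\g'\|_{L^\ell}\le2^{-q/\ell}$. For $0<\tau<t-\hat t$ let
$$\g''(s)=\hat\g(s)+\Big(1\wedge\frac{(s-\hat t)^+}{\tau}\Big)(\g'(s)-\hat\g(s)).$$
Then $(t,\g'')\succeq\hat\theta$, $\g''(T)=\g(T)$ and $\|\g''-\hat\g\|\le2N$. By dominated convergence, $\limsup_{\tau\to0}\|\g'-\g''\|_{L^\ell}\le B(\g)^{1/\ell}$.

All these paths lie in a fixed ball of $L^\ell$. Apply \eqref{up1} to $(t,\g'')$ and use the modulus of $w$ twice. Then \eqref{up2} follows from
$$\omega_\beta(2^{-q/\ell})\le Cq^{-\beta},\qquad\omega_\beta(B^{1/\ell})\le\omega_\beta(2^{-q})+2^{\ell q}B.$$

{\bf Step 2. A test function.} By continuity there is $h\in(0,q^{-\beta})$ such that $\theta^\circ=(\hat t+h,\hat\g)$ satisfies $(w-P)(\theta^\circ)\ge-q^{-\beta}$. By the growth condition there are $C_2,C_3>0$ such that $w-P\le C_2-1$ on $O$, and $\Psi:=C_3(1+N^q)^{1/q}\ge w+1$ on $\Lambda$. On $[0,T]\times\dbC$ define
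\begin{align*}
\phi_0&=P+(16K+1)N^4+C_12^{\ell q}B+C_2\big(1-\chi((t-\hat t)/h)\big),\\
\phi&=\Psi+\big(1-\chi(N/r)\big)\big(1-\chi((t-\hat t)/r)\big)(\phi_0-\Psi).
\end{align*}
By \eqref{DN},
\begin{equation}\label{N4}
\|D^j(N^4)\|\le Cq^{j-1}N^{4-j},\qquad j=1,2,3.
\end{equation}
So $N^4$ is of class $C^3$, with vanishing derivatives on $\{N=0\}$. On $\{N\le r\}$, the function $\phi_0-\Psi$ and its first three derivatives are bounded. By \eqref{DN}, the first three derivatives of $\Psi$ and of $\chi(N/r)$ are bounded everywhere. Hence $\phi\in C^{1,2}_{\rm Lip}$.

The function $f=w-\phi$ is a convex combination of $w-\phi_0$ and $w-\Psi$, and it equals $w-\Psi$ outside $O$. By \eqref{up2} and the choice of $C_2$ and $C_3$,
\begin{equation}\label{up3}
f(\theta)>-1\quad\Longrightarrow\quad t>\hat t\ \text{ and }\ f(\theta)\le C_1q^{-\beta}-N^4-\rho(t-\hat t).
\end{equation}
For large $k_0$ we also have $f(\theta^\circ)\ge-q^{-\beta}\ge\sup f-(C_1+1)q^{-\beta}$.

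{\bf Step 3. Verification of \eqref{cost}.} Take $\kappa=\frac12\min\{(r/4)^4,\rho r/4\}$. Let $k>k_0$, and let $(t,\g),(t,\eta)$ satisfy \eqref{near}. For large $k_0$, \eqref{up3} gives $t-\hat t<r/4$ and $N(\g)<r/4$. Moreover $\|\g-\eta\|_{L^q}\le2^{-q_k/q_{k-1}}<r/4$. Thus $\phi=\phi_0$ at both points.

On $\{N\le r\}$, the functions $P$ and $N^4$ are Lipschitz in $L^q$, and $B$ is Lipschitz in $L^\ell$, with constants independent of $q$. Hence
$$|f(t,\g)-f(t,\eta)|\le C\Big(\omega_\beta(2^{-q_k/\ell})+2^{-q_k/q_{k-1}}+2^{\ell q_{k-1}-q_k/\ell}\Big)\le C_0q_k^{-\beta},$$
for some $C_0\ge C_1+1$ independent of $k$ and $k_0$.

{\bf Step 4. Conclusion.} Lemma \ref{vp} gives $\psi$ and a global maximum point $\theta^*=(t^*,\g^*)$ of $w-(\phi+\psi)$. As $k_0\to\infty$, we have $\theta^*\to\hat\theta$ in the supremum norm, and the derivatives of $\psi$ tend to $0$.

Since $f(\theta^*)\ge f(\theta^\circ)-\psi(\theta^\circ)\ge-Cq^{-\beta}$, \eqref{up3} gives $t^*>\hat t$ and $N(\g^*)^4\le Cq^{-\beta}$. So $\phi=\phi_0$ near $\theta^*$. By \eqref{N4}, at $\g^*$ we have $D(N^4)\to0$ and
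$$\|D^2(N^4)\|\le Cq^{1-\beta/2}\to0.$$
The term $B$ does not contribute to $\nabla_0$ or $\nabla_0^2$, because $t^*>\hat t$. The last term of $\phi_0$ is nonincreasing in $t$. Thus at $\theta^*$,
$$\partial_t(\phi+\psi)\le a+2\rho+o(1),\qquad\nabla_0(\phi+\psi)\to p,\qquad\nabla_0^2(\phi+\psi)\to A+\rho I.$$
The subsolution inequality gives $a+2\rho+H(\hat\theta,w(\hat\theta),p,A+\rho I)\ge0$. Let $\rho\to0$.
\end{proof}

\subsection{Comparison for jets}

We follow the scheme of Zhou \cite{Zhou}: a gauge equivalent to a power of the supremum norm, a Borwein--Preiss iteration which moves forward in time, and a reduction to the finite-dimensional maximum principle. His theorem does not cover our jets or our generators, so we give the details.

For $x\in\R^n$ put $F(x,0)=|x|^4$, and for $m>0$ and $\g\in\dbC$ put
$$F(x,m)=m^4+(|x|^4-m^4)\,\chi(2|x|^2/m^2),\qquad\Upsilon(\g)=F(\g(T),\|\g\|).$$
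The function $F$ is continuous, so $\Upsilon$ is uniformly continuous on bounded sets. Also
\begin{equation}\label{F}
\tfrac1{16}\|\g\|^4\le\Upsilon(\g)\le\|\g\|^4,\qquad|D_x^jF(x,m)|\le C(|x|+m)^{4-j}\quad(j=0,1,2).
\end{equation}
The property that we need is
\begin{equation}\label{freeze}
|\Upsilon(\eta)-F(\eta(T),\|\g\|)|\le C\|\eta-\g\|^4\qquad\text{if }(s,\eta)\succeq(t,\g).
\end{equation}
To prove it, let $r=\|\eta-\g\|$. If $r>\|\g\|/10$, both terms are at most $(11r)^4$. If $\|\eta\|=\|\g\|$, they coincide. In the remaining case $|\eta|$ attains its maximum after $t$, so $|\eta(T)|\ge\|\eta\|-2r\ge\frac45\|\eta\|$, and both terms equal $|\eta(T)|^4$.

\begin{lem}\label{bp}
Let $\theta^0=(t_0,\g^0)\in\Lambda$, $S\in[t_0,T]$ and $\rho\in(0,1]$. Let $f$ be continuous on $\mathcal K=\{\theta\succeq\theta^0:t\le S\}$, with $f\le f(\theta^0)+\rho^5$. Then there are $\hat\theta\in\mathcal K$ and $\pi\in C^2(\R^{1+n})$ with the following properties. We have $|\hat\theta-\theta^0|\le4\rho$ and $f(\hat\theta)\ge f(\theta^0)$. At $(\hat t,\hat\g(T))$, the function $\pi$ vanishes and its first two derivatives are bounded by $C\rho$. Finally,
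$$f(\theta)\le f(\hat\theta)+\pi(t,\g(T))+C\|\g-\hat\g\|^4\qquad\text{for }\theta\succeq\hat\theta,\ t\le S.$$
\end{lem}

\begin{proof}
Let $f_0=f$ and $f_{k+1}(\theta)=f_k(\theta)-\rho2^{-k}[(t-t_k)^4+\Upsilon(\g-\g^k)]$. In $\{\theta\in\mathcal K:\theta\succeq\theta^k\}$, choose a point $\theta^{k+1}$ which maximizes $f_{k+1}$ up to $\rho^532^{-k-1}$ and satisfies $f_{k+1}(\theta^{k+1})\ge f_k(\theta^k)$. The bracket at $\theta^{k+1}$ is then at most $\rho^416^{-k}$, so $|\theta^{k+1}-\theta^k|\le2\rho2^{-k}$.

The limit $\hat\theta$ satisfies $\hat\theta\succeq\theta^k$ for all $k$. The functions $f_k$ decrease, uniformly on bounded sets, to a function $f_\infty$. The point $\hat\theta$ maximizes $f_\infty$ on $\{\theta\in\mathcal K:\theta\succeq\hat\theta\}$, and $f(\hat\theta)\ge f_\infty(\hat\theta)\ge f(\theta^0)$. By \eqref{F} and \eqref{freeze} we may take, up to an additive constant,
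\[\pi(t,x)=\rho\sum_k2^{-k}\big[(t-t_k)^4+F(x-\g^k(T),\|\hat\g-\g^k\|)\big].\qedhere\]
\end{proof}

We say that $w$ \emph{has property} (B) if it is continuous, has linear growth, and for every $R$ the number $a$ is bounded below over all $(a,p,A)\in\cJ^+w(t,\g)$ with $\|\g\|+|p|+|A|\le R$. Since $H$ is bounded on bounded sets, the functions $w_1$ and $-w_2$ of Lemma \ref{jetcomp} have property (B).

\begin{lem}\label{prop}
Let $w$ have property {\rm(B)}, $R>0$ and $\rho\in(0,1)$. There is $h>0$ with the following property. If $(t,\g)\in\Lambda$, $\|\g\|\le R$ and $t\le s\le(t+h)\wedge T$, then some $(s,\eta)\succeq(t,\g)$ satisfies $\|\eta-\g\|\le\rho$ and $w(s,\eta)\ge w(t,\g)-\rho$.
\end{lem}

\begin{proof}
Choose $C_1=C_1(R,\rho)$ such that $w(t',\g')-C_1\Upsilon(\g'-\g)<w(t,\g)-1$ whenever $\|\g'-\g\|>\rho$. For a constant $C_2$ to be chosen, let $h=\rho/C_2$ and
$$f(t',\g')=w(t',\g')-C_1\Upsilon(\g'-\g)+C_2(t'-t),\qquad(t',\g')\succeq(t,\g),\quad t'\le s.$$
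Apply Lemma \ref{bp} with parameter $1$, starting at an almost maximizer where $f\ge w(t,\g)$. The resulting point satisfies $w(\hat\theta)-C_1\Upsilon(\hat\g-\g)\ge w(t,\g)-\rho$, and hence $\|\hat\g-\g\|\le\rho$.

If $\hat t<s$, then by \eqref{freeze} the set $\cJ^+w(\hat\theta)$ contains a triple with $a\le C-C_2$ and $|p|+|A|\le C(1+C_1)$. For $C_2=C_2(R,\rho)$ large, this contradicts (B). So $\hat t=s$, and we take $\eta=\hat\g$.
\end{proof}

\begin{lem}\label{mp}
Let $w_1,w_2$ have property {\rm(B)}, and let $\f\in C^2(\R\times\R^{2n})$. Let $\hat\theta^i=(\hat t,\hat\g^i)\in\Lambda$ with $\hat t<T$. Suppose that for all $(t,\g^i)\succeq\hat\theta^i$,
$$w_1(t,\g^1)+w_2(t,\g^2)\le\f(t,\g^1(T),\g^2(T))+K\sum_i\|\g^i-\hat\g^i\|^4,$$
with equality at $(\hat\theta^1,\hat\theta^2)$. Evaluate the derivatives of $\f$ at $(\hat t,\hat x)$, where $\hat x=(\hat\g^1(T),\hat\g^2(T))$. Then for every $\kappa>0$ there are $\theta^{i,k}\to\hat\theta^i$ and $(a_{i,k},p_{i,k},A_{i,k})\in\cJ^+w_i(\theta^{i,k})$ such that $p_{i,k}\to D_{x_i}\f$, $A_{i,k}\to A_i$, and
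$$\limsup_k(a_{1,k}+a_{2,k})\le\partial_t\f,\qquad\operatorname{diag}(A_1,A_2)\le D_x^2\f+\kappa(D_x^2\f)^2.$$
\end{lem}

\begin{proof}
On $\{\theta\succeq\hat\theta^i\}$ put $\tilde w_i=w_i-16(K+1)\Upsilon(\g-\hat\g^i)$. This function is bounded above, and its superlevel sets are bounded. Let $V_i$ be the upper semicontinuous envelope on $(\hat t,T]\times\R^n$ of
$$(t,x)\mapsto\sup\{\tilde w_i(t,\g):\ (t,\g)\succeq\hat\theta^i,\ \g(T)=x\}.$$
We say that a sequence $\theta^k\succeq\hat\theta^i$ \emph{realizes} $V_i(t,x)$ if $(t_k,\g^k(T),\tilde w_i(\theta^k))\to(t,x,V_i(t,x))$.

{\bf Step 1.} If $\theta^{i,k}$ realizes $V_i(t,x_i)$ for $i=1,2$, then
\begin{equation}\label{star}
V_1(t,x_1)+V_2(t,x_2)+\limsup_k\sum_i\|\g^{i,k}-\hat\g^i\|^4\le\f(t,x_1,x_2).
\end{equation}
Indeed, Lemma \ref{prop} lets us move the earlier of the two points to the time of the later one. This changes its path by $o(1)$ and lowers $\tilde w_i$ by at most $o(1)$. Then the hypothesis and \eqref{F} apply.

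{\bf Step 2.} Let $\hat t<t<T$, and let $(a,p,A)$ belong to the closed parabolic superjet $\overline{\mathcal P}^{2,+}V_i(t,x)$ of \cite{CIL}. We claim that some sequence $\theta^k$ realizes $V_i(t,x)$ and satisfies
\begin{equation}\label{lift}
\big(a,\ p+O(r_k^3),\ A+O(r_k^2)\big)+o(1)\in\cJ^+w_i(\theta^k),\qquad r_k=\|\g^k-\hat\g^i\|.
\end{equation}
The constants in the $O$ terms depend only on $K$ and $n$.

By a diagonal argument we may assume that $(a,p,A)\in\mathcal P^{2,+}V_i(t,x)$. Since $V_i$ is bounded above, there is a $C^{1,2}$ function $\f_0\ge V_i$ which equals $V_i$ at $(t,x)$ and has derivatives $(a,p,A)$ there (see \cite[Section V.4]{FS}). Any realizing sequence is maximizing for $\tilde w_i(t',\g')-\f_0(t',\g'(T))$. Apply Lemma \ref{bp} at its points, with $\rho\to0$. This gives a new realizing sequence, along which $\cJ^+\tilde w_i$ contains triples tending to $(a,p,A)$. Now \eqref{F} and \eqref{freeze} give \eqref{lift}.

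{\bf Step 3.} For $\e>0$, maximize
$$V_1(t,x_1)+V_2(t,x_2)-\f(t,x)-(t-\hat t)^2-\frac{\e}{t-\hat t}$$
over $(\hat t,T]\times\R^{2n}$. By \eqref{star}, $V_1+V_2-\f\le-\sum_i|x_i-\hat x_i|^4$. So the maximum is attained at some $(t_\e,x_\e)$. Testing with the paths $\hat\g^i$ at time $\hat t+\sqrt\e$ shows that it tends to $0$ with $\e$. Hence $(t_\e,x_\e)\to(\hat t,\hat x)$, and $(\f-V_1-V_2)(t_\e,x_\e)\to0$.

By \eqref{lift} and (B), the time components of the superjets of $V_i$ are bounded below as long as $|V_i|+|p|+|A|$ is bounded. After reversing time, this is the hypothesis of the parabolic maximum principle \cite[Theorem 8.3]{CIL}. With the derivatives of $\f$ taken at $(t_\e,x_\e)$, that theorem gives $(a_i,D_{x_i}\f,A_i)\in\overline{\mathcal P}^{2,+}V_i(t_\e,x_{\e,i})$ such that
\begin{gather*}
a_1+a_2=\partial_t\f+2(t_\e-\hat t)-\e(t_\e-\hat t)^{-2},\\
-(\kappa^{-1}+\|D_x^2\f\|)I\le\operatorname{diag}(A_1,A_2)\le D_x^2\f+\kappa(D_x^2\f)^2.
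\end{gather*}
Lift these triples by Step 2. By \eqref{star}, the numbers $\limsup_kr_k$ for the two lifted sequences tend to $0$ with $\e$. Let $\e\to0$ along a sequence on which the matrices converge, and take a diagonal sequence.
\end{proof}

\begin{proof}[Proof of Lemma \ref{jetcomp}]
Let $\mu'=\mu+1$. Multiplying $w_1$ and $w_2$ by $e^{\mu't}$ replaces $\Phi$ by $e^{\mu'T}\Phi$, and $g$ by $e^{\mu't}g(t,\bx,e^{-\mu't}y,e^{-\mu't}z,v)-\mu'y$. So we may assume that $\mu=-1$.

Suppose that $w_1-w_2=4c>0$ at some point. Let $L_c$ be the constant of (H2) for $\e=c$. For pairs of paths stopped at the same time, put
$$\Xi=w_1(t,\g^1)-w_2(t,\g^2)-e^{K(T-t)}\Big[j\Upsilon(\g^1-\g^2)+\e\big(1+\Upsilon(\g^1)+\Upsilon(\g^2)\big)\Big].$$
The constant $K$ will depend only on $b$, $\sigma$ and $L_c$. Given $K$, fix $\e>0$ so small that $\sup\Xi>2c$ for all $j\ge1$.

Apply Lemma \ref{bp} to $\R^{2n}$-valued paths, with $S=T$ and a parameter $\rho$. We obtain $\pi$ and a point $(\hat t,\hat\g^1,\hat\g^2)$ at which $\Xi\ge2c$. By linear growth, the numbers $m_i=\|\hat\g^i\|$ are bounded independently of $j$ and $\rho$, and $m=\|\hat\g^1-\hat\g^2\|\le Cj^{-1/4}$. If $\hat t=T$, then $2c\le c+L_cm$. So $\hat t<T$ for large $j$.

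By \eqref{freeze}, Lemma \ref{mp} applies to $w_1$ and $-w_2$, with $\f=\f_0+\pi+\text{const}$ and
$$\f_0(t,x)=e^{K(T-t)}\Big[jF(x_1-x_2,m)+\e\big(1+F(x_1,m_1)+F(x_2,m_2)\big)\Big].$$
Subtracting the two jet inequalities and passing to the limit, we get
$$0\le\partial_t\f+H\big(\hat\theta^1,w_1(\hat\theta^1),D_{x_1}\f,A_1\big)-H\big(\hat\theta^2,w_2(\hat\theta^2),-D_{x_2}\f,-A_2\big).$$
Let $\mathbf b\in\R^{2n}$ and $\Sigma\in\R^{2n\times d}$ be obtained by stacking the coefficients at $\hat\theta^1$ and $\hat\theta^2$ for the same $v$. Use (H2), (H3), the bound $w_1(\hat\theta^1)-w_2(\hat\theta^2)\ge2c$ and the matrix inequality, and let $\kappa\to0$. This gives
\begin{gather*}
2c\le c+L_cm+\mathcal L\f,\\
\mathcal L\f:=\partial_t\f+\sup_{v\in U}\big\{\mathbf b\cdot D_x\f+\tfrac12\Tr(\Sigma\Sigma^*D_x^2\f)+L_c|\Sigma^*D_x\f|\big\}.
\end{gather*}
The operator $\mathcal L$ is subadditive, and $\mathcal L\pi\le C\rho$ with $C$ independent of $j$. The term $F(x_1-x_2,m)$ sees only the differences of the coefficients, which are $O(m)$ by (H1). So \eqref{F} gives
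$$\mathcal L\f_0\le e^{K(T-\hat t)}(C_*-K/16)\big[jm^4+\e(1+m_1^4+m_2^4)\big],$$
where $C_*$ depends only on $b$, $\sigma$ and $L_c$. With $K=16C_*$ we get $c\le L_cm+C\rho$. This is false for large $j$ and small $\rho$.
\end{proof}

\subsection{A function that no test function touches}

\begin{proof}[Proof of Lemma \ref{untouch}]
{\bf Step 1. The construction.} For $j\ge2$ let $c_j=2^{-j}/(j\log j)$. Write $|E|$ for the Lebesgue measure of a Borel set $E\subset[0,1]$. For bounded Borel $f:[0,1]\to\R$, put
$$M_j(f)=\sup\Big\{\frac1{|E|}\int_Ef\,ds+c_j\log_2|E|:\ |E|\ge2^{-2^j}\Big\},\qquad M(f)=\sum_{j\ge2}4^{-j}M_j(f).$$
Each $M_j$ is nondecreasing in $f$, $M_j(0)=0$, and
$$|M_j(f)-M_j(f')|\le\min\big\{\|f-f'\|_\infty,\ 2^{2^j}\|f-f'\|_{L^1}\big\}.$$
Let $|f|,|f'|\le2$, and let $r=\|f-f'\|_{L^1}$ be small. The terms with $2^j\le\frac12\log_2(1/r)$ contribute at most $\sqrt r$ to $|M(f)-M(f')|$. The others contribute at most $C|\log r|^{-2}$. Hence $|M(f)-M(f')|\le C\omega_2(r)$.

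Fix a unit vector $\mathbf e\in\R^n$. For $\bx\in\dbD$ and $s\in[0,1]$, define
$$f_\bx^+(s)=\arctan\big(\mathbf e\cdot\bx(-\delta+\delta s/2)\big),\qquad f_\bx^-(s)=\arctan\big(\mathbf e\cdot\bx(-\delta/2+\delta s/2)\big).$$
Then $\cW(\bx)=M(f^+_\bx)-M(f^-_\bx)$ has the stated regularity.

{\bf Step 2. Directions of increase.} Fix $f\in C[0,1]$, a finite measure $\varpi$ on $[0,1]$ and an integer $l\ge1$. Put $\e_j=2ljc_j=2l\,2^{-j}/\log j$. We claim that for infinitely many $j$ there is a continuous $h_j:[0,1]\to[0,1]$, vanishing at $0$ and $1$, such that
\begin{equation}\label{bump}
\int h_j\,d\varpi\le C2^{-lj},\qquad M(f+\e_jh_j)\ge M(f)+\tfrac14\,4^{-j}\e_j.
\end{equation}

Let $Q_j$ be the supremum of the averages of $f$ over sets of measure at least $2^{-2^j}$. The sequence $(Q_j)$ is nondecreasing and bounded, while $\sum_j2^jc_j=\infty$. So $Q_j-Q_{j-1}<\frac14\,2^jc_j$ for infinitely many $j$. Take such a $j$ with $lj\le\frac14\,2^j$. Then
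$$M_j(f)\ge Q_{j-1}-\tfrac12\,2^jc_j>Q_j-\tfrac34\,2^jc_j.$$
Admissible sets with $\log_2|E|\le-\frac34\,2^j$ give at most the last value. So some $E$ with $\log_2|E|>-\frac34\,2^j$ attains $M_j(f)$ up to $\e_j/8$.

By Lyapunov's convexity theorem, $E$ splits into $2^{lj}$ Borel sets of equal measure, on each of which $f$ has the same average as on $E$. Each of them has measure at least $2^{-2^j}$. One of them, say $E'$, satisfies $\varpi(E')\le2^{-lj}\varpi([0,1])$. We may remove the endpoints $0$ and $1$ from it. Using $E'$ in the supremum gives
$$M_j(f+\e_j1_{E'})\ge M_j(f)-\e_j/8+\e_j-ljc_j=M_j(f)+\tfrac38\e_j.$$
Approximate $1_{E'}$ in $L^1(ds+\varpi)$ by a continuous $h_j$ with values in $[0,1]$ which vanishes at the endpoints. Since $M_j$ is continuous in $L^1$, we can keep a gain of $\e_j/4$ in $M_j$. The other terms of $M$ do not decrease. This proves \eqref{bump}.

{\bf Step 3. There is no extremum.} Let $\g$ be stopped at $t$, and let $\varsigma$ be as in \eqref{groth}. Identify $[t-\delta,t-\delta/2]$ affinely with $[0,1]$. Apply Step 2 with $f=f^+_{\g_t}$, with $\varpi$ the restriction of $\lambda+\varsigma$, and with $l\ge3\ell$. Extend $h_j$ by zero, and put
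$$\g^j=\g+K\e_jh_j\mathbf e,\qquad K=1+(1+\|\g\|)^2.$$
These paths are stopped at $t$ and converge to $\g$. For large $j$, the perturbation raises $f^+$ by at least $\e_jh_j$ and leaves $f^-$ unchanged. So it raises $c\,\cW$ by at least $\frac c4\,4^{-j}\e_j$.

On the other hand, \eqref{groth}, \eqref{bump} and Taylor's formula give
$$|w_0(\g^j)-w_0(\g)|+|\phi(t,\g^j)-\phi(t,\g)|\le C\e_j\big(2^{-lj/\ell}+\e_j^2\big)=o(4^{-j}\e_j),$$
because $\e_j^2=4l^2\,4^{-j}/(\log j)^2$. Thus $\g$ is not a local maximum. The same perturbation on $[t-\delta/2,t]$ lowers $\cW$, and shows that $\g$ is not a local minimum.
\end{proof}

\section{Conclusion}

Under (H1)--(H3), the value function solves the HJB equation \eqref{HJB} with a generator depending on $z$, and it separates the subsolutions from the supersolutions in $\cM_\beta$ for every $\beta>2$. Under (H4) as well, it is the only solution in these classes, and uniqueness fails at $\beta=2$.

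Some assumption such as (H4) is needed for $u$ to lie in $\cM_\beta$. For example, the terminal reward $\Phi(\bx)=\|\bx\|$ is not continuous in any $L^\ell$ norm with $\ell<\infty$. For such data, Theorem \ref{exist} and Lemma \ref{jetcomp} still characterize $u$, among continuous functions of linear growth, by the jet inequalities. We do not know whether the H\"older exponent $2/3$ in (H4) can be lowered.

\end{document}
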